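\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Size versus Negative Weight in Coresets for Time Series Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a coreset for clustering time series with Gaussian mixtures can be, and find that the answer depends in discrete steps on how much negative weight the coreset may carry.
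Suppose that a coreset may use an entity several times, and that its total negative weight is at most $\nu$ times the weight of the data. Let $r=\lfloor\nu\rfloor+1$.
For fixed $\nu$, a fixed number $k\geq5$ of clusters, and dimension $\log(1/\eps)\lesssim d\leq\eps^{-2/3}$, the optimal number of entity-time pairs is
\[
\widetilde\Theta\big(d^{\,2+1/(2^r-1)}\,\eps^{-2}\big).
\]
Thus the exponent of $d$ is $3$ for the nonnegative coresets of Huang, Sudhir and Vishnoi, whose construction has size $\widetilde O(d^{16}\eps^{-4})$.
It falls to $7/3$, $15/7,\ldots$ with each whole unit of negative weight, and a fraction of a unit does not change it.
We also determine the optimal size in all higher dimensions.
For $d\geq\eps^{-2}$ it is $\widetilde\Theta(d\eps^{-4})$ for every fixed $\nu$.
\end{abstract}

\tableofcontents

\section{Introduction}

A time series dataset records, for each of $N$ entities, a sequence of observations $x_{i1},\ldots,x_{iT_i}\in\R^d$.
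Model-based clustering explains such data by a mixture of $k$ autocorrelated Gaussian models, where each whole series comes from one component.
Huang, Sudhir and Vishnoi~\cite{HSV21} proved that, for well-conditioned models, the resulting objective has an $\eps$-coreset with $\widetilde O(k^5d^{16}\eps^{-4})$ entity-time pairs.
They left lower bounds open.

The objective is nested: it sums over entities a concave function of sums over time.
For this reason the coresets of~\cite{HSV21} have outer weights for entities and inner weights for time periods.
The two kinds of subsampling have different effects.
Dropping entities creates noise, whereas dropping time periods creates a bias that does not average out over entities.
This suggests that a coreset needs many entities \emph{and} many periods for each of them.

Numerical analysis has a remedy for such products.
Multilevel Monte Carlo~\cite{Hei01,Gil08} evaluates many samples crudely.
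It then evaluates a few samples both accurately and crudely, and adds the difference.
In a coreset, this amounts to using an entity twice, once with a negative weight.
A lower bound for nonnegative weights alone could therefore be an artifact of the definition.
Negative weights have a cost, however, since the objective is then computed by cancellation.
This leads to our question: how small can a coreset be if it may carry a given amount of negative weight?

\paragraph{Our contributions.}
We define signed coresets and their negative mass $\nu$ (Definition~\ref{def:coreset}).
The coresets of~\cite{HSV21} have $\nu=0$.
Our main result is a size lower bound for every $\nu$ (Theorem~\ref{thm:lower}).
We also give a construction that matches it, for fixed $k$, up to logarithmic factors (Theorem~\ref{thm:upper}).
Table~\ref{tab} shows the resulting sizes.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
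\toprule
Dimension & $0\leq\nu<1$ & $1\leq\nu<2$ & $r-1\leq\nu<r$\\
\midrule
$50\log_2(1/\eps)\leq d\leq\eps^{-2/3}$ & $d^3\eps^{-2}$ & $d^{7/3}\eps^{-2}$ & $d^{2+1/(2^r-1)}\eps^{-2}$\\
$\eps^{-2/3}\leq d\leq\eps^{-2}$ & $d^{3/2}\eps^{-3}$ & $d^{11/6}\eps^{-7/3}$ & $d^2\eps^{-2}(\eps\sqrt d)^{-1/(2^r-1)}$\\
$d\geq\eps^{-2}$ & $d\eps^{-4}$ & $d\eps^{-4}$ & $d\eps^{-4}$\\
\bottomrule
\end{tabular}
\caption{Optimal number of entity-time pairs for fixed $k\geq5$ and fixed $\nu$, up to factors polynomial in $\log(d/\eps)$. The first column is also the optimal size under the original definition of~\cite{HSV21}.}
\label{tab}
\end{table}

The first column says how far the bound of~\cite{HSV21} can be improved in $d$ and $\eps$.
The other columns show that negative weights give polynomial savings.
We know of no earlier polynomial separation between signed and nonnegative coresets for a clustering objective.
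The lower bound assumes nothing about how the coreset was built.
Its proof shows that any small coreset must perform cancellations at several resolutions, and that each resolution uses up its own unit of negative mass.

\section{Related work}

\paragraph{Coresets for mixtures and time series.}
Coresets for Gaussian mixtures on static data are constructed in~\cite{LFKF17,FKW19}.
The closest work to ours is~\cite{HSV21}, whose model we use.
For clustered regression on panel data, \cite{HSV20} gives coresets under a boundedness assumption and an $\Omega(N)$ lower bound without it.
Our lower bound holds for well-conditioned models, where coresets of size independent of $N$ exist.

\paragraph{Lower bounds for clustering.}
A sequence of works~\cite{CLSS22,HLW24,HHLX26} has established that the optimal coreset size for Euclidean $k$-means is $\widetilde\Theta(\min\{k^{3/2}\eps^{-2},k\eps^{-4}\})$.
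These results are stated for nonnegative weights.
Since $k$-means is a limiting case of our objective, the lower bounds carry over, but for fixed $k$ they give only about $\eps^{-2}$.
They do not constrain the number of periods per entity.

\paragraph{Negative weights.}
A telescoping sum yields $k$-median coresets with negative weights in dynamic streams~\cite{BFLSY17}; the same paper then gives a version with positive weights.
The merits of positive weights have been studied in kernel quadrature~\cite{HOL22}.
Multilevel estimators for the expectation of a maximum of conditional expectations are analyzed in~\cite{GG19}.
They estimate one number, whereas a coreset must be accurate for all models at once.

\section{Clustering model and coreset definition}

\paragraph{The objective.}
A component is a triple $\theta=(\mu,\Sigma,\Lambda)$ of a mean, a positive definite covariance matrix and an autocorrelation matrix.
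Write $\|u\|_\Sigma^2=u^\top\Sigma^{-1}u$.
As in~\cite{HSV21}, let
\begin{align*}
\psi_{i1}(\theta)&=\|x_{i1}-\mu\|_\Sigma^2-\|\Lambda(x_{i1}-\mu)\|_\Sigma^2,\\
\psi_{it}(\theta)&=\|(x_{it}-\mu)-\Lambda(x_{i,t-1}-\mu)\|_\Sigma^2\qquad(2\leq t\leq T_i).
\end{align*}
A \emph{query} consists of a probability vector $\alpha\in\R^k$ and components $\theta^{(1)},\ldots,\theta^{(k)}$ from a given parameter space.
For inner weights $\omega\in\R_{\geq0}^{T_i}$, define
\[
g_{i,\omega}(\theta)=\frac1{2T_i}\sum_{t\in[T_i]}\omega(t)\psi_{it}(\theta),
\qquad
F_{i,\omega}=-\ln\sum_{l\in[k]}\alpha_l\exp\big(-g_{i,\omega}(\theta^{(l)})\big).
\]
We drop the subscript $\omega$ when $\omega=\one$.
The function that the coresets of~\cite{HSV21} preserve is $f'=\sum_{i\in[N]}F_i$.

\paragraph{Our coreset definition.}
We keep this objective and relax only the outer weights.

\begin{definition}[\bf Signed coresets]\label{def:coreset}
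A signed $\eps$-coreset is a finite list $S$ of \emph{terms} $c=(i_c,\omega_c,w_c)$, with $i_c\in[N]$, nonzero $\omega_c\in\R_{\geq0}^{T_{i_c}}$ and $w_c\in\R$, such that for every query
\[
\Big|\sum_{c\in S}w_cF_{i_c,\omega_c}-f'\Big|\leq\eps f'.
\]
Its \emph{size} is the number of distinct pairs $(i_c,t)$ with $\omega_c(t)>0$.
The \emph{mass} of a term is $W_c=w_c\|\omega_c\|_1/T_{i_c}$.
The \emph{negative mass} of $S$ is $\frac1N\sum_{c:W_c<0}|W_c|$.
\end{definition}

\noindent
In the full dataset each entity has mass $1$, so negative mass $\nu$ means that $\nu$ times the weight of the data is subtracted.
A coreset in the sense of~\cite{HSV21} is a signed coreset with all $w_c\geq0$ and at most one term per entity.

\section{Theoretical results}

The parameter space is specified by constants $D>1$ and $\lambda\in(0,1)$.

\begin{assumption}\label{ass}
(1) $\max_l\lambda_{\max}(\Sigma^{(l)})\leq D\min_l\lambda_{\min}(\Sigma^{(l)})$.
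(2) Each $\Lambda^{(l)}$ is diagonal, and $\|\Lambda^{(l)}u\|_{\Sigma^{(l)}}\leq(1-\sqrt\lambda)\|u\|_{\Sigma^{(l)}}$ for all $u\in\R^d$.
\end{assumption}

\noindent
Condition (1) is that of~\cite{HSV21}.
Their second condition bounds the diagonal entries of $\Lambda$ by $1-\sqrt\lambda$, which agrees with (2) when $\Lambda$ is nonnegative and commutes with $\Sigma$.
Some strengthening is needed in general to keep the costs nonnegative.
For example, $\Sigma^{-1}=\left(\begin{smallmatrix}1&0.8\\0.8&1\end{smallmatrix}\right)$, $\Lambda=\mathrm{diag}(0.8,0)$ and $x_{i1}-\mu=(1,-0.8)$ give $\psi_{i1}=-0.28$.
Our lower bound uses only $\Lambda=0$, so it holds under either condition.

Throughout, $C$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $D$ and $\lambda$.
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $(x)_+=\max\{x,0\}$.

\subsection{Our hard instance}\label{sec:instance}

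Let $b=\lceil2\log_2(1/\eps)\rceil$.
The instance has integer parameters $2\leq n\leq\eps^{-2}$ and $B\geq1$ with $6nB(b+1)\leq d$, chosen in Section~\ref{sec:lower}.
It uses the following set of matrix positions.

\begin{lemma}[\bf Freely prescribable entries]\label{lem:free}
There is $E\subseteq[n]^2$ with $|E|\geq n^2/2$ such that every array in $[-1,1]^E$ extends to an $n\times n$ matrix of norm at most $C\sqrt n$.
\end{lemma}

\begin{proof}
For a suitable $C$, more than half of all $\pm1$ matrices have norm at most $C\sqrt n$~\cite[Section 4.4]{Ver18}.
By the Sauer--Shelah lemma, a subset of $\{\pm1\}^{n^2}$ with more than $\sum_{j<m}\binom{n^2}{j}$ elements realizes all sign patterns on some $m$ coordinates.
Apply this with $m=\lceil n^2/2\rceil$ and take convex combinations.
\end{proof}

\paragraph{Entities.}
Fix $\lfloor k/5\rfloor$ points of $\R^d$, called \emph{sites}, at pairwise distance at least $3\sqrt{2b+5}$.
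A \emph{group} is a triple $J=(o,\beta,e)$ of a site $o$, an index $\beta\in[B]$ and a position $e=(e_1,e_2)\in E$.
Let $\calJ$ be the set of groups.
There is one entity $(J,y)$ for each $J\in\calJ$ and each label $y\in\{0,1\}^b$.
We put $y_0=1$.
For $0\leq b'\leq b$, a \emph{$b'$-cell} is a set consisting of all entities with a given group and given bits $y_1,\ldots,y_{b'}$.

\paragraph{Time periods.}
Each period has a \emph{type} $(a,s)\in[n]^2$, and type $(a,s)$ occurs $\lceil n/s\rceil$ times in each series.
Since $\sum_{s\leq n}1/s\leq2b$, the common length $T$ is at most $4n^2b$.
Hence the frequency of a type satisfies
\begin{equation}\label{eq:freq}
\pi(a,s):=\frac{\lceil n/s\rceil}{T}\geq\frac1{4nbs}.
\end{equation}

\paragraph{Observations.}
At a period $t$ of type $(a,s)$, the entity $i=((o,\beta,e),y)$ has observation $x_{it}=o+\tilde x_{it}$.
The vector $\tilde x_{it}\in\{0,1\}^d$ has three parts, where $\mathbf e_1,\ldots,\mathbf e_n$ is the standard basis of $\R^n$ with indices taken modulo $n$:
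\begin{itemize}
\item a \emph{constant coordinate}, equal to $1$;
\item a \emph{time block} $\R^{2n}$, which holds $(\mathbf e_a,\mathbf e_{a+s})$;
\item \emph{label blocks} $\R^{2n}$ indexed by $(h,\beta')\in\{0,\ldots,b\}\times[B]$. Block $(h,\beta')$ holds $y_h(\mathbf e_{e_1},\mathbf e_{e_2})$ if $\beta'=\beta$, and $0$ otherwise.
\end{itemize}
This uses $1+2n+2nB(b+1)\leq d$ coordinates, and the rest are $0$.
Note that $\|\tilde x_{it}\|^2\leq2b+5$.

\subsection{Our main theorems}

Define
\[
d_*=\min\{d,\eps^{-2}\},\qquad
\Gamma=\min\Big\{d_*,\frac1{\eps\sqrt{d_*}}\Big\},\qquad
s_r(d,\eps)=\frac{d\,d_*}{\eps^2}\,\Gamma^{1/(2^r-1)}.
\]
The entries of Table~\ref{tab} are the values of $s_r$.

\begin{theorem}[\bf Main result]\label{thm:lower}
Fix $\nu\geq0$ and let $r=\lfloor\nu\rfloor+1$.
Under Assumption~\ref{ass}, the following hold for all sufficiently small $\eps$, all $k\geq5$ and all $d\geq50\log_2(1/\eps)$.
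\begin{enumerate}
\item On some dataset, every signed $\eps$-coreset of negative mass at most $\nu$ has size $\widetilde\Omega(k\,s_r(d,\eps))$.
\item On some dataset, every signed $\eps$-coreset with at most one term per entity has size $\widetilde\Omega(k\,s_1(d,\eps))$, whatever its negative mass.
\end{enumerate}
The hidden factors are polynomial in $\log(1/\eps)$.
\end{theorem}

\begin{theorem}[\bf Matching construction]\label{thm:upper}
Fix an integer $r\geq1$.
Under Assumption~\ref{ass}, for every dataset, every $k$ and every $\eps\in(0,1/2)$, a randomized polynomial-time algorithm outputs, with probability at least $0.9$, a signed $\eps$-coreset of negative mass at most $r-1$ and size $\widetilde O(k^2s_r(d,\eps))$.
The hidden factors are polynomial in $\log(kd/\eps)$.
For $r=1$ the output is a coreset in the sense of~\cite{HSV21}.
\end{theorem}

\noindent
Theorem~\ref{thm:lower} shows that the two relaxations in Definition~\ref{def:coreset} help only in combination.
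Neither repeated entities alone nor negative weights alone reduce the optimal size.

\paragraph{Proof overview of Theorem~\ref{thm:lower}.}
We give each term a score in $[0,1]$ that measures whether its inner weights resemble the full series at resolution $\eta$.
Let $Z$ be the random $n\times n$ matrix with independent entries $Z_{a,a+s}\sim N(0,1/s)$ for $a,s\in[n]$.
For a term $c$, let $\pi_c$ be the distribution on types induced by $\omega_c/\|\omega_c\|_1$.
Define
\[
z(c)=\sum_{a,s}\big(\pi_c(a,s)-\pi(a,s)\big)Z_{a,a+s},
\qquad
\Phi_\eta(c)=\E\Big[\big(1-|z(c)|/\eta\big)_+\;\Big|\;\|Z\|\leq6b\Big].
\]
The score $\Phi_\eta(c)$ is nondecreasing in $\eta$, and it equals $1$ for a full series.
The proof rests on two properties of the scores.

\begin{lemma}[\bf Sparse terms have small scores]\label{lem:sparse}
Let $1\leq\ell\leq n/2$ be an integer.
If $\omega_c$ has at most $n\ell$ nonzero entries, then $\Phi_\eta(c)\leq12\,b\,\ell\sqrt n\,\eta$.
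\end{lemma}

\begin{lemma}[\bf Scored mass is evenly spread]\label{lem:even}
There is a constant $C_1\geq1$ with the following property.
Let $S$ be any signed $\eps$-coreset, let $0<\eta\leq1/\sqrt n$ and $0\leq b'\leq b$, and let $\Phi$ be either $\Phi_\eta$ or the constant $1$.
Then
\[
\sum_{b'\text{-cells }U}\Big|\sum_{c:\,i_c\in U}W_c\Phi(c)-|U|\Big|\leq\frac{C_1\eps\,b^3\,2^{b'/2}}{\eta}\,N.
\]
The same holds for any dataset obtained from the instance by deleting entities.
\end{lemma}

\noindent
To see how these combine, ignore logarithms, take $n\approx d$, and suppose that $S$ has size much less than $Rkd^2/\eps^2$.
At resolution $\eta\approx1/(\ell\sqrt d)$, Lemma~\ref{lem:even} spreads the scored mass evenly over about $kd/(\eps\ell)^2$ cells.
Only a small fraction of these cells can contain an entity with more than $d\ell'$ stored periods, where $\ell'=R\ell^2$.
So these cells hold almost none of the scored mass at resolution $\eta$.
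By Lemma~\ref{lem:sparse}, they hold almost all of it at the finer resolution $\eta'\approx1/(\ell'\sqrt d)$.

Passing from $\eta$ to $\eta'$ can only lower each score, yet it raises the scored mass of these cells by almost $N$.
Only negative terms can cause this.
A score can fall by at most $1$ in total, so every such step needs a separate unit of negative mass.
Starting from $\ell=1$, the map $\ell\mapsto R\ell^2$ reaches $R^{2^r-1}$ after $r$ steps, and the argument applies as long as this is below $\Gamma$.
The complete proof is in Section~\ref{sec:lower}.

\begin{remark}[\bf Technical comparison with prior works]
Far-apart copies of an instance are standard in coreset lower bounds~\cite{HLW24}.
Fourier analysis on a cube of dimension $O(\log(1/\eps))$ is used to obtain $\eps^{-2}$ bounds in~\cite{LWW21}, and parities are assembled from projection levels in~\cite{HHLX26}.
Our labels use these ideas.
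The use of the Sauer--Shelah lemma in Lemma~\ref{lem:free} goes back to~\cite{Elt83}.
The new ingredients are the scores, a query that tests a label and a score simultaneously, and the accounting of negative mass across resolutions.
The construction for Theorem~\ref{thm:upper} combines multilevel sampling with known tools, which we credit in Section~\ref{sec:upper}.
\end{remark}

\section{Proof of Lemma~\ref{lem:sparse}: Sparse terms have small scores}

An $n\times n$ matrix with independent centered Gaussian entries has expected norm at most $\sqrt{2v\ln(2n)}$, where $v$ is the largest sum of variances in a row or column~\cite[Theorem 4.1.1]{Tro15}.
For $Z$ we have $v=\sum_{s\leq n}1/s\leq2b$ and $\ln(2n)\leq2b$.
Thus $\E\|Z\|\leq3b$, and the event $\|Z\|\leq6b$ has probability at least $1/2$.

There are $2n\ell$ types with $s\leq2\ell$, and $\pi_c$ vanishes on at least $n\ell$ of them.
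Before conditioning, $z(c)$ is a centered Gaussian.
By~\eqref{eq:freq}, its variance satisfies
\[
\sigma^2=\sum_{a,s}\frac{(\pi_c(a,s)-\pi(a,s))^2}{s}\geq\frac{n\ell}{16n^2b^2(2\ell)^3}\geq\frac1{(12\,b\,\ell\sqrt n)^2}.
\]
The density of $z(c)$ is at most $1/(\sqrt{2\pi}\sigma)$, and $(1-|z|/\eta)_+$ has integral $\eta$.
Conditioning at most doubles the expectation.
Hence $\Phi_\eta(c)\leq2\eta/(\sqrt{2\pi}\sigma)\leq\eta/\sigma$, which proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:even}: Scored mass is evenly spread}

\subsection{Testing maxima of quadratic forms}

A \emph{form} $A$ is a family of symmetric $d\times d$ matrices $A_o$, one for each site.
Its norm is $\max_o\|A_o\|$.
Its value on a term $c$ whose entity lies at site $o$ is
\[
A(c)=\sum_t\frac{\omega_c(t)}{\|\omega_c\|_1}\,\tilde x_{i_ct}^\top A_o\,\tilde x_{i_ct}.
\]
Its value $A(i)$ on an entity is defined in the same way with $\omega=\one$.

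\begin{lemma}[\bf Maxima of five forms are preserved]\label{lem:max}
Let $A^1,\ldots,A^5$ be forms of norm at most $\rho$, and let $\phi=\max_mA^m$. Then
\[
\Big|\sum_cW_c\phi(c)-\sum_i\phi(i)\Big|\leq C\eps b\rho N.
\]
\end{lemma}

\begin{proof}
Let $\kappa=\min\{1/3,(D-1)/(D+1)\}$ and $\tau>0$.
For each site $o$ and each $m\in[5]$, take the component
\[
\mu=o,\qquad\Sigma^{-1}=2\tau(I_d-\kappa A^m_o/\rho),\qquad\Lambda=0.
\]
Repeat components to reach $k$ of them, and let $\alpha$ be uniform.
This query satisfies Assumption~\ref{ass}.

An observation has $\psi_{it}\leq2\tau\cdot\frac43(2b+5)$ under the components of its own site.
It has $\psi_{it}\geq2\tau\cdot\frac23\cdot4(2b+5)$ under all other components.
So the cheapest component of every term belongs to the term's own site.
As $\tau\to\infty$, it follows that
\[
w_cF_{i_c,\omega_c}/\tau\to W_c\big(I_d(c)-\kappa\phi(c)/\rho\big),\qquad
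F_i/\tau\to I_d(i)-\kappa\phi(i)/\rho\leq\tfrac43(2b+5).
\]
Hence $S$ estimates the sum of $I_d-\kappa\phi/\rho$ with error $O(\eps bN)$.
Taking all $A^m=0$ gives the same bound for $I_d$.
Subtracting the two estimates proves the lemma.
\end{proof}

\subsection{Testing a label and a score together}

Choose, for each group $J$, a set $I_J\subseteq[b]$ and an integer $m_J\in\{0,\ldots,b+1\}$.
Write $y(I)=\sum_{h\in I}y_h$.
We use three forms.
\begin{itemize}
\item The square of the constant coordinate has norm $1$ and value $1$.
\item For a fixed $Z$ with $\|Z\|\leq6b$, the function $z$ is a form of norm at most $6b$.
Put $\frac12\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ on the time block and $-\sum_{a,s}\pi(a,s)Z_{a,a+s}$ on the constant coordinate.
We have $z(i)=0$ for every entity.
\item There is a form $u$ of norm $O(b\sqrt n)$ whose value is $y(I_J)-m_J$ on the entity $(J,y)$ and on each of its terms.
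At site $o$, put $\frac12\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$ on the label block $(h,\beta)$.
For $J=(o,\beta,e)$, we prescribe $M_e=-m_J$ if $h=0$ and $M_e=\one[h\in I_J]$ if $h\geq1$.
Lemma~\ref{lem:free} supplies such an $M$ of norm at most $C(b+1)\sqrt n$.
\end{itemize}

Let $\phi=|z|+|u|/\sqrt n$.
This is the maximum of the four forms $\pm z\pm u/\sqrt n$, each of norm $O(b)$.
Since $u$ is an integer and $\eta\leq1/\sqrt n$,
\[
\max\{\eta,\phi\}-\phi=(\eta-\phi)_+=\eta\cdot\one[u=0]\cdot(1-|z|/\eta)_+.
\]
Applying Lemma~\ref{lem:max} to $\max\{\eta,\phi\}$ and to $\phi$ gives
\[
\Big|\sum_cW_c\,\one[u(c)=0]\,(1-|z(c)|/\eta)_+-\sum_i\one[u(i)=0]\Big|\leq C\eps b^2N/\eta.
\]
If $\Phi=\Phi_\eta$, average this inequality over $Z$ conditioned on $\|Z\|\leq6b$.
If $\Phi=1$, take $Z=0$.
Define
\[
\xi(i)=\sum_{c:\,i_c=i}W_c\Phi(c)-1,\qquad\xi_J(I,m)=\sum_{y:\,y(I)=m}\xi(J,y),
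\]
with $\xi=0$ on deleted entities.
In both cases we obtain, for every choice of $(I_J,m_J)_{J\in\calJ}$,
\begin{equation}\label{eq:test}
\Big|\sum_{J\in\calJ}\xi_J(I_J,m_J)\Big|\leq C\eps b^2N/\eta.
\end{equation}

\subsection{Bounding the error over cells}

Let $\Delta_J=\max_{I,m}|\xi_J(I,m)|$, and choose a maximizer in each group.
The choice $m_J=b+1$ removes group $J$ from~\eqref{eq:test}.
We may therefore apply~\eqref{eq:test} separately to the groups whose maximizer has a positive value and to those whose maximizer has a negative value.
This yields $\sum_J\Delta_J\leq2C\eps b^2N/\eta$.

Fix $J$.
For $y'\in\{0,1\}^{b'}$, let $\bar\xi(y')$ be the sum of $\xi$ over the corresponding cell of $J$.
For every $I\subseteq[b']$,
\[
\Big|\sum_{y'}(-1)^{y'(I)}\bar\xi(y')\Big|=\Big|\sum_{m=0}^b(-1)^m\xi_J(I,m)\Big|\leq(b+1)\Delta_J.
\]
By Parseval's identity, $\|\bar\xi\|_2^2$ is the average over $I$ of the square of the left side.
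Thus $\|\bar\xi\|_1\leq2^{b'/2}\|\bar\xi\|_2\leq2^{b'/2}(b+1)\Delta_J$.
Summing over $J$ proves Lemma~\ref{lem:even}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\paragraph{Parameters.}
Set
\[
\delta=\frac{r-\nu}{8r},\qquad\vartheta=\frac{\delta}{48rb},\qquad\eps'=\frac{C_1b^3}{\delta\vartheta}\,\eps,
\]
\[
n=\Big\lfloor\min\Big\{\frac d{6(b+1)},\frac1{\eps'^2}\Big\}\Big\rfloor,\qquad B=\Big\lfloor\frac d{6n(b+1)}\Big\rfloor.
\]
For small $\eps$ we have $\eps\leq\eps'\leq1/2$.
Together with $d\geq50\log_2(1/\eps)$, this gives $2\leq n\leq d_*$ and $B\geq1$.
Take the instance of Section~\ref{sec:instance}, and put
\[
\Gamma'=\min\Big\{\frac n2,\frac1{\eps'\sqrt n}\Big\}\geq1,\qquad R=\big\lfloor\Gamma'^{\,1/(2^r-1)}\big\rfloor.
\]
We show that every signed $\eps$-coreset $S$ of negative mass at most $\nu$ has
\begin{equation}\label{eq:goal}
\mathrm{size}(S)>\frac{\delta\,|\calJ|\,R}{2\eps'^2}.
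\end{equation}
This proves part 1.
Indeed, $|\calJ|\geq\lfloor k/5\rfloor Bn^2/2=\Omega(kdn/b)$, and each of the ratios $\eps'/\eps$, $d_*/n$ and $\Gamma/\Gamma'$ is at most polynomial in $b$.

\paragraph{The resolutions.}
For $0\leq j\leq r$, let
\[
\ell_j=R^{2^j-1},\qquad\eta_j=\frac{\vartheta}{\ell_j\sqrt n}.
\]
Then $\ell_{j+1}=R\ell_j^2$ and $\ell_r\leq\Gamma'$.
Let $b_j$ be the largest integer with $2^{b_j}\leq1/(n\ell_j^2\eps'^2)$.
We have $0\leq b_j\leq b$, because $\ell_j\leq\Gamma'$ and $\eps'\geq\eps$.
Put $\Phi^0=1$ and $\Phi^j=\Phi_{\eta_j}$ for $j\geq1$, so that
\begin{equation}\label{eq:mono}
1=\Phi^0\geq\Phi^1\geq\cdots\geq\Phi^r\geq0.
\end{equation}
By Lemma~\ref{lem:even} and the choice of $\eps'$, for every $0\leq j\leq r$,
\begin{equation}\label{eq:even}
\sum_{b_j\text{-cells }U}\Big|\sum_{c:\,i_c\in U}W_c\Phi^j(c)-|U|\Big|\leq\delta N.
\end{equation}
In particular $\sum_cW_c\leq(1+\delta)N$.
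Hence $\sum_c|W_c|\leq(1+\delta+2\nu)N\leq4rN$.

\paragraph{Each step needs a unit of negative mass.}
Suppose that~\eqref{eq:goal} fails, and fix $0\leq j<r$.
Call an entity \emph{rich} if $S$ stores more than $n\ell_{j+1}$ of its periods.
The number of rich entities is at most
\[
\frac{\mathrm{size}(S)}{nR\ell_j^2}\leq\frac{\delta|\calJ|}{2n\ell_j^2\eps'^2}\leq\delta\,|\calJ|\,2^{b_j}.
\]
There are $|\calJ|2^{b_j}$ $b_j$-cells, all of the same size.
So the union $V$ of those that contain a rich entity has $|V|\leq\delta N$.
By~\eqref{eq:even},
\begin{equation}\label{eq:coarse}
\sum_{c:\,i_c\in V}W_c\Phi^j(c)\leq2\delta N.
\end{equation}

A term with $i_c\notin V$ uses at most $n\ell_{j+1}$ periods.
By Lemma~\ref{lem:sparse}, it has $\Phi^{j+1}(c)\leq12b\vartheta=\delta/(4r)$.
Such terms therefore contribute at most $\delta N$ in absolute value to $\sum_cW_c\Phi^{j+1}(c)$.
That sum is at least $(1-\delta)N$ by~\eqref{eq:even} for $j+1$.
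Thus
\begin{equation}\label{eq:fine}
\sum_{c:\,i_c\in V}W_c\Phi^{j+1}(c)\geq(1-2\delta)N.
\end{equation}
Subtracting~\eqref{eq:coarse} from~\eqref{eq:fine} and using~\eqref{eq:mono}, we get
\[
(1-4\delta)N\leq\sum_{c:\,i_c\in V}(-W_c)\big(\Phi^j(c)-\Phi^{j+1}(c)\big)\leq\sum_{c:\,W_c<0}|W_c|\big(\Phi^j(c)-\Phi^{j+1}(c)\big).
\]
Now sum over $j=0,\ldots,r-1$.
For each term the differences telescope to at most $1$.
So the negative mass of $S$ is at least $r(1-4\delta)=(r+\nu)/2>\nu$.
This contradiction proves~\eqref{eq:goal}.

\paragraph{Coresets without repeated entities.}
For part 2, choose the parameters for $\nu=1/2$, so that $r=1$.
Delete all entities that have $y_h=1$ for some $h>b_0$.
Since $b_1\leq b_0$, the number of $b_j$-cells is unchanged and they still have equal sizes.
The proof above therefore applies to the smaller dataset.

The $b_0$-cells are now single entities.
Inequality~\eqref{eq:even} does not require a bound on the negative mass.
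If each entity has at most one term, then~\eqref{eq:even} with $j=0$ shows that the negative mass is at most $\delta<1/2$.
Hence~\eqref{eq:goal} holds. \qed

\section{Proof of Theorem~\ref{thm:upper}: A multilevel construction}\label{sec:upper}

The notation of the hard instance is not used in this section.
The letter $A$ denotes a quantity bounded by $C\ln^C(kd/\eps)$, which may change from line to line.
A random vector $Y$ is \emph{$\sigma$-subgaussian} if $\E e^{\langle u,Y\rangle}\leq e^{\sigma^2\|u\|^2/2}$ for all $u$.
We use symmetrization, chaining and the basic properties of the subgaussian norm as presented in~\cite{Ver18}.

\subsection{Reducing to hard assignments and bounding the sensitivities}

A \emph{hard query} $q$ consists of offsets $a_1,\ldots,a_k\geq0$ and components that satisfy Assumption~\ref{ass}.
Define
\[
h_{i,\omega}(q)=\min_{l\in[k]}\big(a_l+g_{i,\omega}(\theta^{(l)})\big),\qquad h=\sum_ih_i.
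\]
It suffices to approximate $h$ for all hard queries, by the Gumbel identity (see, e.g., \cite{HJ12}).
To verify this, assume that all $\alpha_l>0$, duplicating a component if necessary.
Let $E_1,\ldots,E_k$ be independent standard exponential variables.
Put $G_l=\ln(E_l/\alpha_l)$ and $a_l=G_l-\min_{l'}G_{l'}$.
For any reals $g_l$, the variable $\min_le^{G_l+g_l}$ is exponential with rate $\sum_l\alpha_le^{-g_l}$.
Taking logarithms and expectations gives $\E h_{i,\omega}=F_{i,\omega}$.
So the guarantee for $f'$ is an average of guarantees for $h$.

Let $\bar x_i$ be the mean of series $i$, let $v_i=\frac1{T_i}\sum_t\|x_{it}-\bar x_i\|^2$, and let $\beta=\max_l\|(\Sigma^{(l)})^{-1}\|$.
Every component $\theta=(\mu,\Sigma,\Lambda)$ of the query satisfies
\begin{equation}\label{eq:compare}
g_i(\theta)\asymp\beta\big(v_i+\|\bar x_i-\mu\|^2\big).
\end{equation}
Indeed, put $u_t=x_{it}-\mu$, $e_1=u_1$ and $e_t=u_t-\Lambda u_{t-1}$.
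The triangle inequality for the norm $(\sum_t\|\cdot\|_\Sigma^2)^{1/2}$ gives $\lambda\sum_t\|u_t\|_\Sigma^2\leq\sum_t\|e_t\|_\Sigma^2\leq4\sum_t\|u_t\|_\Sigma^2$.
Also $\sqrt\lambda\|e_1\|_\Sigma^2\leq\psi_{i1}\leq\|e_1\|_\Sigma^2$.
Condition (1) of Assumption~\ref{ass} now gives~\eqref{eq:compare}.

The next lemma follows the reduction to $k$-means in~\cite{LFKF17,HSV21}.

\begin{lemma}[\bf Sampling probabilities]\label{lem:sens}
One can compute a distribution $p$ on $[N]$ such that $p_i\geq1/(2kN)$ and $h_i\leq Ckp_ih$ for all $i$ and all hard queries.
\end{lemma}

\begin{proof}
Compute an $O(1)$-approximate $k$-means clustering of the points $\bar x_i$.
Let $P_i$ be the cluster of $i$ and $o_i$ its center.
Put $\rho_i=v_i+\|\bar x_i-o_i\|^2$ and $\rho=\sum_i\rho_i$.
By~\eqref{eq:compare}, $h\gtrsim\beta\rho$.
By~\eqref{eq:compare} and the triangle inequality, $h_i\lesssim h_{i'}+\beta\rho_i+\beta\rho_{i'}$ for every $i'\in P_i$.
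Averaging over $i'$ gives $h_i\lesssim(\rho_i/\rho+1/|P_i|)h$, where $\rho_i/\rho$ is read as $0$ if $\rho=0$.
These coefficients sum to at most $k+1$.
Take $p_i$ proportional to them.
\end{proof}

\subsection{Thinning one series}

Carath\'eodory's theorem preserves second moments exactly, as in~\cite{MJF19}.
Repeated random halving preserves them approximately with fewer points, as in~\cite{DM21}.

\begin{lemma}[\bf Time-level summaries]\label{lem:thin}
For each entity $i$ one can compute $O(d^2)$ inner weight vectors, called \emph{atoms}, each supported on one period.
They have the following properties for every component $\theta$ of a query.
\begin{enumerate}
\item Every atom $\omega$ has $\|\omega\|_1\leq3T_i$ and $g_{i,\omega}(\theta)\leq Cg_i(\theta)$.
\item A fixed convex combination $\omega_i^*$ of atoms has $g_{i,\omega_i^*}(\theta)=g_i(\theta)$.
\item For every power of two $L$, one can sample, without knowing $\theta$, an average $\omega$ of $L$ atoms with repetitions allowed, such that $\E\|\omega\|_1=T_i$ and $g_{i,\omega}(\theta)-g_i(\theta)$ is subgaussian with parameter $C\min\{L^{-1/2},\sqrt d/L\}\,g_i(\theta)$.
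\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_t=(x_{it}-\bar x_i)/\sqrt{v_i}$, or $y_t=0$ if $v_i=0$.
Define vectors in $\R^{3d+2}$ by
\begin{equation}\label{eq:lift}
\mathbf u_1=(0,0,0,y_1,1),\qquad\mathbf u_t=(y_t,y_{t-1},1,0,0)\quad(t\geq2),
\end{equation}
and put $U(\omega)=\frac1{T_i}\sum_t\omega(t)\mathbf u_t\mathbf u_t^\top$.
Then $1\leq\tr U(\one)\leq3$, and $\|\omega\|_1/T_i$ is the sum of two diagonal entries of $U(\omega)$.
Substituting $x_{it}-\mu=\sqrt{v_i}\,y_t+(\bar x_i-\mu)$ shows that $g_{i,\omega}(\theta)=\langle K,U(\omega)\rangle$ for a matrix $K$ with
\[
\|K\|\lesssim\beta(v_i+\|\bar x_i-\mu\|^2)\lesssim g_i(\theta).
\]

For each period $t$, take the weight vector $\omega$ supported on $t$ with $\tr U(\omega)=\tr U(\one)$.
The matrix $U(\one)$ is a convex combination of the corresponding matrices $U(\omega)$.
By Carath\'eodory's theorem, $O(d^2)$ of them suffice.
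This defines the atoms and $\omega_i^*$, and proves parts 1 and 2.
The coefficients of $\omega_i^*$ give a distribution on atoms under which $\E U(\omega)=U(\one)$.

If $L\leq d$, average $L$ independent atoms from this distribution and apply Hoeffding's lemma.
If $L>d$, start with $L^2$ independent atoms, whose error is $O(g_i(\theta)/L)$-subgaussian.
Then halve the list repeatedly until $L$ atoms remain.

To halve a list of $2m$ atoms, pair them up.
Let $V_1,\ldots,V_m$ be the differences of the matrices $U$ within the pairs, so that $\|V_j\|_F\leq6$.
Given vectors of norm at most $1$, the Gram--Schmidt walk~\cite[Theorem 1.3]{BDGL18} outputs in polynomial time random signs whose signed sum is $\sqrt{40}$-subgaussian.
Apply it to the $V_j/6$, and let the sign $\chi_j$ select which atom of pair $j$ to keep.
The average of $U$ changes by $\frac1{2m}\sum_j\chi_jV_j$, which is conditionally $O(1/m)$-subgaussian and hence centered.
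Since $\|K\|_F\lesssim\sqrt d\,g_i(\theta)$, summing the squared parameters over $m=L,2L,4L,\ldots$ proves part 3.
\end{proof}

\subsection{Bounding the complexity of the query space}

Use the vectors~\eqref{eq:lift} with $x_{it}$ in place of $y_t$, and add one diagonal entry equal to $1$ for the offsets.
This gives
\[
h_{i,\omega}(q)=\min_l\langle Q_l,H_{i,\omega}\rangle,
\]
where all matrices are positive semidefinite of order $d'=3d+3$.
The matrices $Q_l$ depend only on $q$.
The matrix $H_{i,\omega}$ does not depend on $q$ and is affine in $\omega$.

\begin{lemma}[\bf Partitioning the queries]\label{lem:net}
Let $H_1,\ldots,H_m$ be positive semidefinite, let $\gamma\in(0,1]$ and let $\Xi\geq2$.
The hard queries can be partitioned into at most
\[
\exp\big(Ckd\min\{d,\gamma^{-2}\}\ln^2(m\Xi/\gamma)\big)
\]
classes so that, for $q,q'$ in one class and all $l$ and $c$,
\[
\langle Q_l,H_c\rangle\leq\Xi\quad\Longrightarrow\quad\langle Q'_l,H_c\rangle\leq(1+\gamma)\langle Q_l,H_c\rangle+1/\Xi.
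\]
\end{lemma}

\begin{proof}
We classify each of the $k$ matrices $Q=Q_l$ separately.
Let $t=\min\{d',\lceil C\gamma^{-2}\ln(2m)\rceil\}$.
There is $P\in\R^{d'\times t}$ with $\langle PP^\top,H_c\rangle\in(1\pm\gamma/5)\langle Q,H_c\rangle$ for all $c$.
If $t=d'$, take $P=Q^{1/2}$.
Otherwise take independent $N(0,Q/t)$ columns.
Then $\langle PP^\top,H_c\rangle$ is a nonnegative combination of independent $\chi^2_t/t$ variables with mean $\langle Q,H_c\rangle$, so Bernstein's inequality and a union bound apply.

Take the thresholds $(1+\gamma/5)^j/(4\Xi)$ for $j\geq0$, up to the first one that exceeds $2\Xi$.
There are $O(\gamma^{-1}\ln\Xi)$ of them.
Classify $Q$ by comparing each $\langle PP^\top,H_c\rangle$ with each threshold.
A set of $m'$ quadratic polynomials in $n'$ variables has at most $(Cm')^{n'}$ sign patterns~\cite{War68,PR93}.
With $n'=d't$ this gives the stated number of classes.
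Comparing with the least threshold that is at least $\langle PP^\top,H_c\rangle$ proves the implication, since $(1+\gamma/5)^2/(1-\gamma/5)\leq1+\gamma$.
\end{proof}

From now on, all inner weights are convex combinations of atoms, so $h_{i,\omega}\leq Ch_i$.
Queries with $h=0$ are then answered exactly.
The other queries can be rescaled, so all suprema below range over hard queries with $h=1$.
By Lemma~\ref{lem:sens}, we can fix $\calG=Ck$ such that
\[
X_{i,\omega}(q):=\frac{h_{i,\omega}(q)}{\calG p_i}\in[0,1].
\]

\begin{lemma}[\bf Sampling entities]\label{lem:base}
Let $k^2d\leq M\leq(kd/\eps)^{O(1)}$.
Let $(i_c,\omega_c)_{c\in[M]}$ be i.i.d.\ with $i_c\sim p$, and put $X_c=X_{i_c,\omega_c}$ and $V=1+\sup_q\sum_cX_c$.
Then
\[
\mathcal E:=\E\sup_q\Big|\sum_c(X_c-\E X_c)\Big|\leq A\sqrt{dM},\qquad\E V\leq AM/k.
\]
\end{lemma}

\begin{proof}
Symmetrize and condition on the sample.
For $\gamma\in[1/M,1]$, apply Lemma~\ref{lem:net} to the matrices $H_{i_c,\omega_c}/(\calG p_{i_c})$ with $\Xi=2M^2$.
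Two queries in one class satisfy $|X_c(q)-X_c(q')|\leq\gamma\max\{X_c(q),X_c(q')\}+M^{-2}$.
Since $\sum_cX_c^2\leq V$, their vectors $(X_c)_c$ are within Euclidean distance $3\gamma\sqrt V$.
The logarithm of the number of classes is at most $Akd/\gamma^2$.

Chain over dyadic values of $\gamma$.
Each of the $O(\log(2M))$ scales contributes at most $A\sqrt{kdV}$.
The remainder after the last scale is $O(\sqrt{V/M})$ by Cauchy--Schwarz.
Hence $\mathcal E\leq A\sqrt{kd\,\E V}$.
Also $\E V\leq1+CM/k+\mathcal E$, because $\E X_c\leq C/k$.
Solving these two inequalities and using $M\geq k^2d$ proves both claims.
\end{proof}

\subsection{The construction and its analysis}

Let $R=\Gamma^{1/(2^r-1)}$ and $\ell_j=R^{2^j-1}$.
For $1\leq j\leq r$, let $L_j$ be the least power of two that is at least $d_*\ell_j$, and put
\[
\sigma_j=\frac1{\ell_j\sqrt{d_*}},\qquad M_j=\Big\lceil\frac{k^2d}{\eps^2\ell_{j-1}^2}\Big\rceil\geq k^2d.
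\]
Let $\Omega_j$ be the distribution of Lemma~\ref{lem:thin} with $L_j$ atoms.
As an exception, if $\Gamma=d$, let $\Omega_r$ always return $\omega_i^*$.
The coreset has $r$ levels, and all draws are independent given the entities.
\begin{itemize}
\item \emph{Level $1$.} Repeat $M_1$ times: draw $i\sim p$ and $\omega\sim\Omega_1$, and add the term $(i,\omega,\frac1{M_1p_i})$.
\item \emph{Level $j\geq2$.} Repeat $M_j$ times: draw $i\sim p$, $\omega\sim\Omega_j$ and $\omega'\sim\Omega_{j-1}$, and add the terms $(i,\omega,\frac1{M_jp_i})$ and $(i,\omega',-\frac1{M_jp_i})$.
\end{itemize}
Two final adjustments are described below.
Since $\ell_j=R\ell_{j-1}^2$, each level stores $O(M_jd_*\ell_j)=O(k^2s_r(d,\eps))$ pairs.
Let $Y_j(q)$ be the weighted sum of the hard costs at level $j$.

\paragraph{Bias.}
Let $\xi(i,\omega)=\max_l|g_{i,\omega}(\theta^{(l)})/g_i(\theta^{(l)})-1|$, reading $0/0$ as $1$.
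Then
\begin{equation}\label{eq:rel}
|h_{i,\omega}-h_i|\leq\xi(i,\omega)\,h_i.
\end{equation}
We have $\min\{L_j^{-1/2},\sqrt d/L_j\}\leq\sigma_j$.
This follows from the second expression if $d_*=d$, and otherwise from the first, since then $\ell_j=1$.
So for a fixed query and $\omega\sim\Omega_j$, the variable $\xi(i,\omega)$ has subgaussian norm at most $C\sigma_j\sqrt{\ln(2k)}\leq A\sigma_j$.

The expectations $\E Y_j$ telescope to $\sum_i\E_{\omega\sim\Omega_r}h_{i,\omega}$.
If $\Gamma=d$, this equals $h=1$.
Otherwise $\sigma_r=\eps$, and it is within $A\eps$ of $1$ by~\eqref{eq:rel}.

\paragraph{Fluctuations.}
We claim that for every $j$,
\begin{equation}\label{eq:fluct}
\E\sup_q|Y_j-\E Y_j|\leq A\eps.
\end{equation}
For $j=1$, Lemma~\ref{lem:base} bounds the left side by $A\calG\sqrt{d/M_1}\leq A\eps$.

For $j\geq2$, write $M=M_j$ and condition on the entities $i_1,\ldots,i_M$.
Put $X_c=X_{i_c,\omega^*_{i_c}}$ and $V=1+\sup_q\sum_cX_c$.
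Apply Lemma~\ref{lem:net} with $\gamma=\eps$ and $\Xi=2ML_r/\eps$ to the matrices $H_{i_c,\omega}/(\calG p_{i_c})$, where $\omega$ ranges over the atoms of $i_c$ and $\omega^*_{i_c}$.
This gives at most $\exp(Akdd_*)$ classes.
Choose a representative with $h=1$ in each class that contains one.
These choices do not depend on the random inner weights.

Suppose that $\omega$ is $\omega^*_{i_c}$ or an average of at most $\Xi$ atoms.
Since $X_{i_c,\omega}(q)\leq1$, each matrix in this average has value at most $\Xi$ under the minimizing $Q_l$.
So for $q,q'$ in one class, $X_{i_c,\omega}(q')\leq(1+\eps)X_{i_c,\omega}(q)+1/\Xi$, and the same holds with $q$ and $q'$ exchanged.
As $X_{i_c,\omega}\leq CX_c$, any such weights $\omega_1,\ldots,\omega_M$ satisfy
\begin{equation}\label{eq:stable}
\sum_c|X_{i_c,\omega_c}(q)-X_{i_c,\omega_c}(q')|\leq C\eps V.
\end{equation}

By symmetrization, it suffices to bound $\sum_c\chi_c(X_{i_c,\omega_c}-X_{i_c,\omega'_c})$ for independent uniform signs $\chi_c$.
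For a fixed representative the summands are independent and centered.
By~\eqref{eq:rel}, they have subgaussian norms at most $A\sigma_{j-1}X_c$.
The expected maximum of the absolute sum over representatives is therefore at most $A\sigma_{j-1}\sqrt{kdd_*V}$.
Adding~\eqref{eq:stable} and using $\E V\leq AM/k$, we get
\[
\E\sup_q|Y_j-\E Y_j|\leq\frac{A\calG}{M}\Big(\sigma_{j-1}\sqrt{dd_*M}+\frac{\eps M}k\Big)\leq A\eps.
\]
This proves~\eqref{eq:fluct}.

\paragraph{Negative mass.}
For $j\geq2$, let $N_j$ be the sum of $|W_c|$ over the negative terms of level $j$.
By Lemmas~\ref{lem:sens} and~\ref{lem:thin}, $N_j$ is an average of $M_j$ independent variables in $[0,6kN]$ with mean $N$.
Multiply all outer weights of level $j$ by $\tau_j=\min\{1,N/N_j\}$.
The negative mass of the coreset is then at most $r-1$.

We have $\E(1-\tau_j)\leq\E|N_j-N|/N\leq\sqrt{6k/M_j}$, and $|\E Y_j|\leq A\sigma_{j-1}$ by~\eqref{eq:rel}.
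Moreover,
\[
|\tau_jY_j-\E Y_j|\leq|Y_j-\E Y_j|+(1-\tau_j)|\E Y_j|.
\]
So the rescaling adds at most $A\sigma_{j-1}\sqrt{k/M_j}\leq A\eps$ to the expected error.

\paragraph{One term per entity when $r=1$.}
Merge the terms of each entity by adding their outer weights and averaging their inner weights to $\bar\omega_i$.
If $\Gamma=d$, this does not change the estimate.
Otherwise $\sigma_1=\eps$.
Define $X_c$, $V$ and the representatives as above, with $M=M_1$.
Since $\xi(i,\omega)$ is convex in $\omega$, inequality~\eqref{eq:rel} gives
\[
\sum_c\big|X_{i_c,\bar\omega_{i_c}}-X_c\big|\leq\sum_cX_c\,\xi(i_c,\omega_c).
\]
Given the entities, the right side has mean at most $A\eps V$, and its centered version has subgaussian norm at most $A\eps\sqrt V$.
Its expected maximum over the representatives is thus at most $A\eps(V+\sqrt{kdd_*V})$.
Each $\bar\omega_i$ averages at most $\Xi$ atoms, so~\eqref{eq:stable} extends the resulting bound on the left side to all queries.
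Multiplying by $\calG/M$ and taking expectations gives $A\eps(1+\eps\sqrt{d_*})\leq A\eps$.
Finally, $\E\sup_q|\frac{\calG}M\sum_cX_c-1|\leq A\eps$ by Lemma~\ref{lem:base}.

\paragraph{Conclusion.}
In all cases the expected worst-case relative error is at most $rA\eps$.
By Markov's inequality, the error is at most $10rA\eps$ with probability at least $0.9$.
Run the construction with $\eps$ divided by a sufficiently large polylogarithmic factor.
Since $s_r(d,\eps/t)\leq t^6s_r(d,\eps)$ for $t\geq1$, the size is $\widetilde O(k^2s_r(d,\eps))$.
Every step takes polynomial time. \qed

\section{Limitations, conclusion, and future work}

For fixed $k\geq5$ and $d\geq50\log_2(1/\eps)$, we have determined the optimal coreset size for time series clustering up to logarithmic factors, at every fixed budget of negative mass.
Under the original definition the optimum is $d\eps^{-2}\min\{d^2,\sqrt d/\eps,\eps^{-2}\}$.
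With negative mass $\nu$, a multilevel coreset with $\lfloor\nu\rfloor+1$ levels is optimal.

Our bounds differ by a factor of $k$ when $k$ grows, and we have not tracked the dependence on $D$ and $\lambda$.
They hide powers of $\log(1/\eps)$, so the exponents of $d$ are informative only when $d$ exceeds such powers.
The lower bound is for worst-case data and does not cover $k\leq4$ or constant dimension.
We also do not address the conjecture of~\cite{HSV21} on unbounded condition numbers.

Definition~\ref{def:coreset} keeps the inner weights nonnegative and takes all observations from the input.
It would be interesting to know how the trade-off changes with signed inner weights or synthetic series, and whether a similar step structure occurs for static clustering objectives.

\begin{thebibliography}{99}

\bibitem{BDGL18} N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett. The Gram--Schmidt walk: A cure for the Banaszczyk blues. In \emph{STOC}, 2018. arXiv:1708.01079.

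\bibitem{BFLSY17} V.~Braverman, G.~Frahling, H.~Lang, C.~Sohler, and L.~F. Yang. Clustering high dimensional dynamic data streams. In \emph{ICML}, 2017.

\bibitem{CLSS22} V.~Cohen-Addad, K.~G. Larsen, D.~Saulpic, and C.~Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. In \emph{STOC}, 2022.

\bibitem{DM21} R.~Dwivedi and L.~Mackey. Kernel thinning. In \emph{COLT}, 2021.

\bibitem{Elt83} J.~Elton. Sign-embeddings of $\ell_1^n$. \emph{Transactions of the AMS}, 279, 1983.

\bibitem{FKW19} D.~Feldman, Z.~Kfir, and X.~Wu. Coresets for Gaussian mixture models of any shape. arXiv:1906.04895, 2019.

\bibitem{Gil08} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.

\bibitem{GG19} M.~B. Giles and T.~Goda. Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI. \emph{Statistics and Computing}, 29, 2019.

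\bibitem{HOL22} S.~Hayakawa, H.~Oberhauser, and T.~Lyons. Positively weighted kernel quadrature via subsampling. In \emph{NeurIPS}, 2022.

\bibitem{HJ12} T.~Hazan and T.~Jaakkola. On the partition function and random maximum a-posteriori perturbations. In \emph{ICML}, 2012.

\bibitem{Hei01} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, 2001.

\bibitem{HHLX26} J.~Hu, L.~Huang, J.~Li, and B.~Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

\bibitem{HLW24} L.~Huang, J.~Li, and X.~Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. In \emph{STOC}, 2024.

\bibitem{HSV20} L.~Huang, K.~Sudhir, and N.~K. Vishnoi. Coresets for regressions with panel data. In \emph{NeurIPS}, 2020.

\bibitem{HSV21} L.~Huang, K.~Sudhir, and N.~K. Vishnoi. Coresets for time series clustering. In \emph{NeurIPS}, 2021. arXiv:2110.15263.

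\bibitem{LWW21} Y.~Li, R.~Wang, and D.~P. Woodruff. Tight bounds for the subspace sketch problem with applications. \emph{SIAM Journal on Computing}, 50, 2021.

\bibitem{LFKF17} M.~Lucic, M.~Faulkner, A.~Krause, and D.~Feldman. Training Gaussian mixture models at scale via coresets. \emph{JMLR}, 18. arXiv:1703.08110, 2017.

\bibitem{MJF19} A.~Maalouf, I.~Jubran, and D.~Feldman. Fast and accurate least-mean-squares solvers. In \emph{NeurIPS}, 2019.

\bibitem{PR93} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316, 1993.

\bibitem{Tro15} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.

\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{War68} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.

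\end{thebibliography}

\end{document}
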